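# STRUCTURE OF APPROXIMATE SOLUTIONS OF CONVEX VARIATIONAL PROBLEMS IN SEVERAL VARIABLES: A SHARP THRESHOLD FOR THE TURNPIKE PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximate minimizers of $\int_\Omega f(u,Du)\,dx$, where $u$ maps a large domain $\Omega\subset R^d$ into $R^n$. The extended-valued integrand $f$ is lower semicontinuous and strictly convex. Its effective domain is bounded and contains the best constant state in its interior. The boundary conditions are free or strictly feasible. Suppose that at a small distance $t$ from this state, $f$ exceeds its supporting affine function by at least $ct^q$ and at most $Ct^s$. We prove that the turnpike property holds if $1/s-1/q\le 1/d$. Whenever this inequality fails we construct a counterexample, with $n$ depending on $d,s,q$. In the same setting, strict convexity alone guarantees the turnpike property exactly when $d=1$ or $n=1$, and strong convexity guarantees it exactly when $d\le2$ or $n=1$.

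**Mathematics Subject Classification.** 49J99, 49K20, 35B53.

**Keywords and phrases.** Approximate solution, extended-valued integrand, multiple integral, strict convexity, turnpike property.

## 1. Introduction

This paper is concerned with the variational problem

$$\int_\Omega f(u(x),Du(x))\,dx\to\min,\qquad u:\Omega\to R^n,\quad u=g\ \text{ on }\Gamma. \tag{P}$$

Here $\Omega\subset R^d$ is a large bounded open set, $\Gamma$ is a possibly empty part of its boundary, and $f$ is a strictly convex integrand which may take the value $\infty$. Let $\bar u$ minimize $f(\cdot,0)$. The turnpike property says that every sufficiently accurate approximate solution is close to $\bar u$ outside a boundary strip whose width does not depend on $\Omega$.

For $d=1$, the principle that strict convexity produces a turnpike goes back to mathematical economics [5,9]; see [15] for its later development in control theory. Zaslavski [16] established it for extended-valued integrands such that $(\bar u,0)$ is an interior point of the effective domain. In [17] he also identified the arcs followed by approximate solutions near the two ends of the interval. These theorems need neither smoothness nor any prescribed modulus of convexity.

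For $d>1$, spatial decay of perturbations is known under second-order or stabilizability and detectability conditions [6,13]. There are also convergence theorems on elongated cylinders [3,8] and uniqueness theorems without conditions at infinity for equations with absorption [1,2]. These results do not decide whether strict convexity itself still produces a turnpike.

We show that it does not, and we find the exact condition on the orders of convexity and smoothness which replaces it. Throughout, the effective domain of $f$ is bounded, $(\bar u,0)$ is an interior point of it, and the boundary data are strictly feasible. Suppose that the excess of $f$ over its supporting affine function at $(\bar u,0)$ lies between multiples of $|Z|^q$ and $|Z|^s$ for small increments $Z$. Theorem 3.1 gives the turnpike property under the condition

$$\frac1s-\frac1q\le\frac1d. \tag{1.1}$$

Our principal result, Theorem 3.2, gives a counterexample for every triple $(d,s,q)$ violating (1.1), with a suitable number $n$ of components. In these examples the boundary data on large balls tend uniformly to $\bar u$, while the exact solutions keep a deviation of fixed size on a fixed sphere.

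An arbitrary strictly convex integrand corresponds to $s=1$, $q=\infty$. Thus the one-dimensional turnpike theorem lies exactly on the critical line of (1.1). For strictly convex and for strongly convex integrands we settle every pair $(d,n)$ in Theorem 3.3. Theorem 3.4 shows that, under (1.1) and uniform versions of the bounds on $f$, the end arcs of [17] describe approximate solutions near flat parts of the boundary, provided these arcs stay in the interior of the constraints.

The sufficiency of (1.1) is proved by a weighted energy estimate. This method is classical. Bernis [1] used it for higher-order equations under a Sobolev-type restriction on the exponent, and our way of inserting a weight into the convexity inequality is standard in regularity theory (see [7]). An inequality of the form (1.1) also appears in [4] as a condition for local boundedness of scalar minimizers. There, $1/d$ was later improved to $1/(d-1)$ [7]. Theorem 3.2 excludes any such improvement for the turnpike property.

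The idea of fitting a convex integrand to a prescribed map is known from the construction of singular minimizers [10,14]. Here the map and its multiplier are spherical waves. The key step is to prescribe their rates of decay separately, which we do by distributing successive length scales cyclically among finitely many components.

## 2. Preliminaries

All finite-dimensional spaces carry the Euclidean norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. We write $B_r(x)$ for an open ball in $R^d$, and set $B_r=B_r(0)$ and $t_+=\max\{t,0\}$. Put $E=R^n\times R^{n\times d}$. For a locally Lipschitz function $u$ put
$$Ju=(u,Du),\qquad I^f(\Omega,u)=\int_\Omega f(Ju)\,dx.$$

Denote by $\mathcal M(d,n)$ the set of lower semicontinuous convex functions $f:E\to R^1\cup\{\infty\}$ satisfying the following assumptions.

**(A1)** The set $\mathrm{dom}(f)=\{f<\infty\}$ is bounded, and $f$ is strictly convex on it.

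**(A2)** The function $f(\cdot,0)$ has a minimizer $\bar u$ such that $\bar Z=(\bar u,0)$ is an interior point of $\mathrm{dom}(f)$.

Such a function is bounded below. We fix $M$ with $|Z|\le M$ on $\mathrm{dom}(f)$. We call $f$ *strongly convex* if $f-c|\cdot|^2$ is convex for some $c>0$.

Let $\mathcal K(f)$ be the family of compact convex subsets of the interior of $\mathrm{dom}(f)$ which contain $\bar Z$. We use three standard facts from [12]. The function $f$ is Lipschitz in a neighborhood of each $K\in\mathcal K(f)$. The set $\{(V,P):V\in K,\ P\in\partial f(V)\}$ is compact. By (A2), there is $l\in R^{n\times d}$ with $(0,l)\in\partial f(\bar Z)$.

For $P\in\partial f(V)$ set
$$L_{V,P}(Z)=f(V+Z)-f(V)-\langle P,Z\rangle\ge0. \tag{2.1}$$

**Proposition 2.1.** *For $K\in\mathcal K(f)$ and $\epsilon>0$,*
$$\omega_K(\epsilon):=\inf\{L_{V,P}(Z):V\in K,\ P\in\partial f(V),\ |Z|\ge\epsilon\}>0.$$

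*Proof.* The function $L_{V,P}$ is nondecreasing along rays from the origin, so it suffices to consider $|Z|=\epsilon$. The triples $(V,P,Z)$ then form a compact set. On this set (2.1) is lower semicontinuous and, by strict convexity, positive. □

Let $1\le s<q\le\infty$, and consider the inequalities
$$c|Z|^q\le L_{V,P}(Z)\le c^{-1}|Z|^s\quad\text{for }|Z|\le c, \tag{2.2}$$
where the left inequality is omitted if $q=\infty$.

We say that $f$ is *of type $(s,q)$* if (2.2) holds for $V=\bar Z$, some subgradient $P=(0,l)$ and some $c\in(0,1)$. We say that $f$ is *uniformly of type $(s,q)$* if for each $K\in\mathcal K(f)$ a single $c$ works for all $V\in K$ and $P\in\partial f(V)$.

Every $f\in\mathcal M(d,n)$ is uniformly of type $(1,\infty)$. Strong convexity gives the left inequality with $q=2$. A locally $\alpha$-Hölder gradient gives the right inequality with $s=1+\alpha$. We write
$$m=(1/s-1/q)^{-1},$$
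so that (1.1) means $m\ge d$.

We now make (P) precise. For $K\in\mathcal K(f)$, a triple $(\Omega,\Gamma,g)$ is called a *$K$-problem* if $\Omega\subset R^d$ is bounded and open, $\Gamma\subset\partial\Omega$, and $g:\Omega\to R^n$ is locally Lipschitz with $Jg\in K$ a.e. This is the meaning of strictly feasible data. The free problem is the case $\Gamma=\emptyset$, $g=\bar u$. No regularity of $\partial\Omega$ is required.

A locally Lipschitz function $u:\Omega\to R^n$ is *admissible* if $u-g$ tends to zero at every point of $\Gamma$. For $\delta\ge0$, an admissible $u$ is a *$\delta$-solution* if
$$I^f(\Omega,u)\le I^f(\Omega,w)+\delta\quad\text{for all admissible }w.$$
A $0$-solution is called a solution. Comparison with $g$ shows that $f(Ju)$ is integrable for every $\delta$-solution. In particular, $|Ju|\le M$ a.e.

We say that $f$ has the *turnpike property* if the following holds.

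**(TP)** For each $K\in\mathcal K(f)$ and $\epsilon>0$ there are $R,\delta>0$ such that every $\delta$-solution $u$ of every $K$-problem satisfies
$$|u(x)-\bar u|\le\epsilon\quad\text{whenever }B_R(x)\subset\Omega.$$

## 3. Main results

**Theorem 3.1.** *Let $f\in\mathcal M(d,n)$ be of type $(s,q)$, where $1/s-1/q\le1/d$. Then $f$ has (TP).*

*If in addition $q<\infty$, then for each $K\in\mathcal K(f)$ there are $C,R_0>0$ such that every $\delta$-solution of a $K$-problem satisfies*
$$\int_{B_1(x_0)}|Ju-\bar Z|^q\,dx\le C\delta+C\begin{cases}R^{d-m},&m>d,\\ (\log R)^{1-d},&m=d,\end{cases}$$
*whenever $R\ge R_0$ and $B_{4R}(x_0)\subset\Omega$.*

The next theorem shows that the condition cannot be weakened for any choice of the exponents.

**Theorem 3.2.** *Let $1\le s<q\le\infty$ and $1/s-1/q>1/d$. Then there exist a natural number $n$, an integrand $f\in\mathcal M(d,n)$ of type $(s,q)$ with $\bar u=0$, a set $K\in\mathcal K(f)$, a smooth function $g:R^d\to R^n$ and numbers $R_1,\epsilon_0>0$ with the following properties.*

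1. *$Jg(x)\in K$ for all $x$, and $Jg(x)\to0$ as $|x|\to\infty$.*
2. *For every $R>R_1$, the problem $(B_R,\partial B_R,g)$ has a unique solution $u_R$, and*
$$\max_{|x|=R_1}|u_R(x)|\ge\epsilon_0.$$

*In particular, $f$ does not have (TP). The set $\mathrm{dom}(f)$ is a closed ball, on which $f$ is Lipschitz.*

*If $s\le2\le q$, then $f$ can be chosen uniformly of type $(s,q)$, with an $(s-1)$-Hölder gradient in the interior of this ball when $s>1$, and strongly convex when $q=2$.*

Applying the two theorems with $(s,q)=(2,\infty)$ and $(s,q)=(1+\alpha,2)$ gives the following result. Its smoothness assumptions refer to the interior of $\mathrm{dom}(f)$.

**Corollary 3.1.** *Fix $d$ and consider integrands in $\bigcup_n\mathcal M(d,n)$.*

1. *All those with a locally Lipschitz gradient have (TP) if and only if $d\le2$.*
2. *Let $0<\alpha<1$. All those which are strongly convex and have a locally $\alpha$-Hölder gradient have (TP) if and only if $\alpha\ge(d-2)/(d+2)$.*

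The number $n$ in Theorem 3.2 depends on $d,s,q$, and we do not determine the whole range of admissible exponents for a fixed $n\ge2$. For the two basic convexity classes the answer is complete.

**Theorem 3.3.**

1. *Every $f\in\mathcal M(d,n)$ has (TP) if and only if $d=1$ or $n=1$.*
2. *Every strongly convex $f\in\mathcal M(d,n)$ has (TP) if and only if $d\le2$ or $n=1$.*

Section 9 contains an explicit strongly convex example with $d=3$ in which (TP) fails for the free problem.

We turn to the behavior near the boundary. For a unit vector $\nu\in R^d$ put $f_\nu(y,z)=f(y,z\otimes\nu)$. Let $\Lambda:[0,\infty)\to R^n$ be Lipschitz with locally finite $f_\nu$-cost. We call $\Lambda$ a *free-end arc* if
$$\int_0^\infty\big[f_\nu(\Lambda+\varphi,\Lambda'+\varphi')-f_\nu(\Lambda,\Lambda')\big]\,dt\ge0 \tag{3.1}$$
for all Lipschitz $\varphi:[0,\infty)\to R^n$ with bounded support. We call it a *fixed-end arc* if (3.1) holds for those $\varphi$ which also satisfy $\varphi(0)=0$.

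When $\mathrm{dom}(f)$ is closed and $f$ is continuous on it, such arcs are supplied by [17]. The overtaking optimal functions $Y^{(f_\nu,z)}$ of that paper are fixed-end arcs. Its terminal arc $\Lambda^{(x_*)}$, constructed for $f_{-\nu}$, is a free-end arc by [17], Proposition 6.2, and the choice of $x_*$.

**Theorem 3.4.** *Let $f\in\mathcal M(d,n)$ be uniformly of type $(s,q)$, where $1/s-1/q\le1/d$. Let $K\in\mathcal K(f)$, and let $\Lambda$ be a free-end or fixed-end arc with $(\Lambda,\Lambda'\otimes\nu)\in K$ a.e. For all $\epsilon,T>0$ there are $R>T$ and $\delta>0$ with the following property.*

*Suppose that a $K$-problem satisfies*
$$\Omega\cap B_{4R}(x_0)=\{x\in B_{4R}(x_0):\langle x-x_0,\nu\rangle>0\}.$$
*In the free-end case assume that $\Gamma\cap B_{4R}(x_0)=\emptyset$. In the fixed-end case assume that $\partial\Omega\cap B_{4R}(x_0)\subset\Gamma$ and that $g$ has the boundary value $\Lambda(0)$ there. Then every $\delta$-solution satisfies*
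$$|u(x_0+t\nu)-\Lambda(t)|\le\epsilon,\qquad 0<t\le T.$$

## 4. Auxiliary results for the proofs of Theorems 3.1 and 3.4

Fix $f\in\mathcal M(d,n)$, $K\in\mathcal K(f)$ and a $K$-problem. Put $\Omega_r=\Omega\cap B_r$. A pair $(v,P)$ defined on $\Omega_{4R}$ is called a *reference pair* if it has the following properties.

- The function $v$ is locally Lipschitz, $Jv\in K$ a.e., and $v-g$ tends to zero at each point of $\Gamma\cap B_{4R}$.
- The function $P$ is measurable and $P(x)\in\partial f(Jv(x))$ a.e.
- If $\phi:\Omega\to R^n$ is locally Lipschitz, has bounded $J\phi$, vanishes outside $B_{3R}$ and tends to zero on $\Gamma$, then
$$\int_{\Omega_{4R}}\langle P,J\phi\rangle\,dx=0. \tag{4.1}$$

We abbreviate $L_x=L_{Jv(x),P(x)}$.

**Lemma 4.1.** *There are $\lambda_0,R_0,C>0$, depending only on $f$ and $K$, with the following property. Let $R\ge R_0$, let $(v,P)$ be a reference pair, and let $u$ be a $\delta$-solution. Let $\eta:R^d\to(0,1]$ be Lipschitz, and suppose that $h=\nabla\eta/\eta$ satisfies $|h|\le\lambda_0$ a.e. Then*
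$$\int_{\Omega_{2R}}\eta L_x(Ju-Jv)\,dx\le\delta+\int_{\Omega_{2R}}\eta L_x\big(0,(v-u)\otimes h\big)\,dx+C\int_{|x|\ge2R}\eta\,dx. \tag{4.2}$$

*Proof.* Choose $r_0>0$ such that the closed $r_0$-neighborhood $K'$ of $K$ lies in the interior of $\mathrm{dom}(f)$. Choose $R_0\ge1$ and $\lambda_0$ with $2M(R_0^{-1}+\lambda_0)\le r_0$. Set
$$\theta=\min\{1,(|x|/R-2)_+\},\qquad w=(1-\theta)v+\theta g,\qquad Z=Jw+\big(0,(w-u)\otimes h\big), \tag{4.3}$$
where $w=g$ outside $B_{3R}$. Since
$$Jw=(1-\theta)Jv+\theta Jg+\big(0,(g-v)\otimes\nabla\theta\big),$$
we have $Z\in K'$ a.e.

Put $\phi=\eta(w-u)$. Then $u+\phi$ is admissible and $J\phi=\eta(Z-Ju)$. By convexity,
$$-\delta\le I^f(\Omega,u+\phi)-I^f(\Omega,u)\le\int_\Omega\eta\,[f(Z)-f(Ju)]\,dx.$$
The function $f$ is bounded below, and it is bounded above on $K'$. Hence
$$\int_{\Omega_{2R}}\eta\,[f(Ju)-f(Z)]\,dx\le\delta+C\int_{|x|\ge2R}\eta\,dx. \tag{4.4}$$

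Apply (4.1) to $(1-\theta)\phi$. Since $P$ is bounded and $|J((1-\theta)\phi)|\le C\eta$, we obtain
$$\Big|\int_{\Omega_{2R}}\eta\,\langle P,Ju-Z\rangle\,dx\Big|\le C\int_{|x|\ge2R}\eta\,dx. \tag{4.5}$$
On $\Omega_{2R}$ we have $w=v$, and therefore
$$f(Ju)-f(Z)-\langle P,Ju-Z\rangle=L_x(Ju-Jv)-L_x\big(0,(v-u)\otimes h\big).$$
Thus (4.4) and (4.5) imply (4.2). □

**Proposition 4.1.** *Let $c\in(0,1)$ and $1\le s<q\le\infty$. There are $C,R_0>0$ and a bounded function $e(R)$, depending only on $f,K,c,s,q$, with $e(R)\to0$ as $R\to\infty$ if $q=\infty$, such that the following holds.*

*Let $R\ge R_0$, and let $(v,P)$ be a reference pair such that $L_x$ satisfies (2.2) for a.e. $x$. Then every $\delta$-solution satisfies*
$$\int_{\Omega_{R/2}}L_x(Ju-Jv)\,dx\le C\big(\delta+e(R)R^{d-m}\big). \tag{4.6}$$
*If $m=d\ge2$, then also*
$$\int_{\Omega_{\sqrt R}}L_x(Ju-Jv)\,dx\le C\big(\delta+(\log R)^{1-d}\big). \tag{4.7}$$

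*Proof.* We first estimate the second integrand in (4.2). Put $\lambda_1=\min\{\lambda_0,c/(2M)\}$. We claim that there is a bounded nondecreasing function $\beta\ge0$, with $\beta(0+)=0$ if $q=\infty$, such that for $|h|\le\lambda_1$
$$L_x\big(0,(v-u)\otimes h\big)\le c^{-1}|h|^s|u-v|^s\le\tfrac12L_x(Ju-Jv)+\beta(|h|)|h|^m. \tag{4.8}$$
The first inequality follows from (2.2).

Let $q<\infty$. The function $L_x$ is nondecreasing along rays and infinite for $|Z|>2M$. Hence (2.2) gives $L_x(Z)\ge c'|Z|^q$ for all $Z$, with some $c'>0$. Since $m=sq/(q-s)$, Young's inequality gives (4.8) with a constant $\beta$.

Let $q=\infty$. Then $m=s$, and we take
$$\beta(\tau)=\sup_{0\le y\le2M}\Big(c^{-1}y^s-\frac{\omega_K(y)}{2\tau^s}\Big),\qquad \omega_K(0)=0.$$
By Proposition 2.1, $\beta(0+)=0$. This proves the claim.

Next we choose the weight. Put $k=2m+2$ and $\lambda=\lambda_1/k$. Let $\zeta_0:R^d\to[0,1]$ be a Lipschitz function which vanishes outside $B_R$ and satisfies $|\nabla\zeta_0|\le R^{-1/2}$. Define
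$$\zeta=\zeta_0+\lambda^{-1}R^{-1/2}\exp\big(-\lambda(|x|-R)_+\big),\qquad\eta=(\zeta/2)^k.$$
For $R\ge\lambda^{-2}$ we have $0<\zeta\le2$ and $|\nabla\zeta|\le\lambda\zeta$. Hence $h=k\nabla\zeta/\zeta$ satisfies $|h|\le\lambda_1$. Moreover,
$$\int_{|x|\ge R}\eta\,dx\le CR^{d-1-k/2}=CR^{d-m-2}. \tag{4.9}$$

Set $e(R)=R^{-1/4}+\beta(kR^{-1/4})$. In $B_R$ we have
$$\eta\,\beta(|h|)|h|^m\le C\zeta^{k-m}\beta(|h|)|\nabla\zeta_0|^m\le Ce(R)|\nabla\zeta_0|^m. \tag{4.10}$$
Indeed, either $\zeta\le R^{-1/4}$, in which case $\zeta^{k-m}\le R^{-1/4}$, or $|h|\le kR^{-1/4}$.

Insert (4.8) into (4.2) and absorb half of the left-hand side, which is finite. Since $\eta\ge2^{-k}$ where $\zeta_0=1$, relations (4.9) and (4.10) give
$$\int_{\Omega\cap\{\zeta_0=1\}}L_x(Ju-Jv)\,dx\le C\Big(\delta+e(R)\int_{R^d}|\nabla\zeta_0|^m\,dx+R^{d-m-2}\Big).$$

The choice $\zeta_0=\min\{1,(2-2|x|/R)_+\}$ yields (4.6). If $m=d\ge2$, take
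$$\zeta_0=\min\big\{1,\ 2(\log(R/|x|))_+/\log R\big\}.$$
For large $R$ this function satisfies the gradient bound. It equals $1$ on $B_{\sqrt R}$, and $\int|\nabla\zeta_0|^d\,dx=C(\log R)^{1-d}$. This yields (4.7). □

## 5. Proofs of Theorems 3.1 and 3.4

*Proof of Theorem 3.1.* We may assume that $x_0=0$ and $B_{4R}\subset\Omega$. The constants $v=\bar u$ and $P=(0,l)$ form a reference pair, because the gradient of a compactly supported Lipschitz function has integral zero.

If $m>d$, or if $m=d$ and $q=\infty$, we use (4.6). If $m=d$ and $q<\infty$, then $d=m>s\ge1$, and we use (4.7). In all cases
$$\int_{\Omega_{\sqrt R}}L_x(Ju-Jv)\,dx\le C\delta+o(1)\quad\text{as }R\to\infty, \tag{5.1}$$
uniformly over $K$-problems and their $\delta$-solutions. For $q<\infty$ the same estimates and the bound $L_x(Z)\ge c'|Z|^q$ give the quantitative assertion.

The function $u-v$ is $2M$-Lipschitz on $B_1$. If $|u(0)-v(0)|>\epsilon$, then $L_x(Ju-Jv)\ge\omega_K(\epsilon/2)$ on the ball of radius $\min\{1,\epsilon/(4M)\}$. For large $R$ and small $\delta$ this contradicts (5.1). □

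**Remark 5.1.** Estimate (4.6) does not require (1.1). For fixed $\delta$ and $\epsilon$, it shows in every dimension that the part of $B_{R/2}$ where $|u-\bar u|>\epsilon$ has measure $O(1+R^{d-m})$, provided $B_{4R}\subset\Omega$. Thus an averaged turnpike property survives beyond the threshold.

*Proof of Theorem 3.4.* Assume that $x_0=0$, and put $V(t)=(\Lambda(t),\Lambda'(t)\otimes\nu)$. Let $f'(V;W)$ denote the directional derivative. Since $f$ is Lipschitz near $K$, the functional
$$\mathcal N(W)=\int_0^\infty f'(V(t);W(t))\,dt$$
is sublinear and continuous on $L^1((0,\infty);E)$. By (3.1) and dominated convergence, it is nonnegative on the subspace of functions $(\varphi,\varphi'\otimes\nu)$, where $\varphi$ runs over the permitted variations.

By the Hahn–Banach theorem there is $P_0\in L^\infty((0,\infty);E)$ which annihilates this subspace and satisfies $\int\langle P_0,W\rangle\,dt\le\mathcal N(W)$ for all $W$. Take for $W$ indicator functions multiplied by vectors from a countable dense subset of $E$. It follows that $P_0(t)\in\partial f(V(t))$ a.e.

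Set $v(x)=\Lambda(\langle x,\nu\rangle)$ and $P(x)=P_0(\langle x,\nu\rangle)$. A test function $\phi$ in (4.1) extends to a Lipschitz function with bounded support on the closed half-space. Let $\varphi(t)$ be its integral over the hyperplane $\langle x,\nu\rangle=t$. For a.e. $t$, the integral of $J\phi$ over that hyperplane is $(\varphi(t),\varphi'(t)\otimes\nu)$. In the fixed-end case $\varphi(0)=0$. Hence (4.1) follows from Fubini's theorem, and $(v,P)$ is a reference pair.

Since $f$ is uniformly of type $(s,q)$, Proposition 4.1 again gives (5.1). Let $\sqrt R>T+1$ and $0<t\le T$. At least half of every ball of radius at most $1$ centered at $t\nu$ lies in the convex set $\Omega_{\sqrt R}$, on which $u-v$ is $2M$-Lipschitz. The last argument in the proof of Theorem 3.1 therefore applies at $t\nu$, uniformly in $t$. □

## 6. Auxiliary results for the proof of Theorem 3.2

In this section $d\ge2$, and $a,b$ are positive numbers with
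$$d-2<a+b<d-1. \tag{6.1}$$
Put
$$\mu=a+b+1,\qquad\gamma=\frac{d-\mu}2,\qquad\kappa=\frac{d-1}2.$$
Then $d-1<\mu<d$ and $0<\gamma<1/2$. We begin with the amplitudes of the two waves.

**Lemma 6.1.** *There are a natural number $N$, a constant $C$ and smooth functions $\Phi,\Psi:(0,\infty)\to R^N$ such that*
$$|\Phi^{(j)}(r)|\le Cr^{\kappa-a-j},\qquad|\Psi^{(j)}(r)|\le Cr^{\kappa-b-j},\qquad j=0,1,2, \tag{6.2}$$
*and such that the function*
$$H(r,\rho)=(r\rho)^{-\kappa}\big[\langle\Phi'(r),\Psi(\rho)\rangle+\langle\Phi(r),\Psi'(\rho)\rangle\big]$$
*satisfies, for all $r,\rho>0$,*
$$|H(r,\rho)|\le\gamma(r^{-\mu}+\rho^{-\mu}),\qquad H(r,r)=2\gamma r^{-\mu}. \tag{6.3}$$

*Proof.* Put $\alpha=(a+b)/2$ and $\vartheta=(a-b)/2$. Then
$$\alpha=\kappa-\gamma,\qquad\mu=2\alpha+1,\qquad|\vartheta|<\alpha.$$
Fix a nonnegative $\chi\in C_c^\infty((-1,1))$ whose integer translates sum to $1$. Fix $\psi\in C_c^\infty((-2,2))$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. Integers $S\ge2$ and $N>4S+2$ will be chosen below.

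Let $\mathbf e_i$, $i\in\mathbb Z$, be the standard basis of $R^N$, indexed modulo $N$. Define
$$\Phi(r)=r^\gamma\sum_{i\in\mathbb Z}e^{-\vartheta i}\chi(\log r-i)\,\mathbf e_i,\qquad
\Psi(\rho)=\rho^\gamma\sum_{j\in\mathbb Z}e^{\vartheta j}\psi\Big(\frac{\log\rho-j}{S}\Big)\mathbf e_j.$$
The sums are locally finite. Since $\gamma-\vartheta=\kappa-a$ and $\gamma+\vartheta=\kappa-b$, the bounds (6.2) hold for every choice of $S$ and $N$.

Write $\sigma=\log r$, $\tau=\log\rho$ and $t=|\sigma-\tau|$. Then $\langle\Phi(r),\Psi(\rho)\rangle=(r\rho)^\gamma k(\sigma,\tau)$, where
$$k(\sigma,\tau)=\sum_{i\equiv j\ (\mathrm{mod}\ N)}e^{\vartheta(j-i)}\chi(\sigma-i)\,\psi\Big(\frac{\tau-j}S\Big). \tag{6.4}$$
Consequently,
$$H=(r\rho)^{-\alpha}\Big[\gamma\Big(\frac1r+\frac1\rho\Big)k+\frac{k_\sigma}r+\frac{k_\tau}\rho\Big]. \tag{6.5}$$
Put $r_*=\min\{r,\rho\}$ and $\|k\|=|k|+|k_\sigma|+|k_\tau|$. Since $r\rho=r_*^2e^t$ and $2\gamma<1$,
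$$|H|\le r_*^{-\mu}e^{-\alpha t}\|k\|. \tag{6.6}$$

A term of (6.4), or a derivative of it, can be nonzero only if $|\sigma-i|<1$ and $|\tau-j|<2S$. There are at most two such $i$. Since $N>4S$, each of them is congruent to at most one such $j$. For these terms $|i-j|<t+2S+1$. Hence there is $C_0$, depending only on $\chi$ and $\psi$, such that
$$\|k\|\le C_0e^{|\vartheta|(t+2S+1)}\quad\text{for all }t. \tag{6.7}$$
If $t<N-2S-1$, only terms with $i=j$ occur, so that
$$\|k\|\le C_0\quad\text{for }t<N-2S-1. \tag{6.8}$$

Choose first $S$ and then $N>4S+2$ so large that
$$C_0e^{-\alpha(S-1)}\le\gamma,\qquad C_0e^{|\vartheta|(2S+1)}e^{-(\alpha-|\vartheta|)(N-2S-1)}\le\gamma.$$
By (6.6)–(6.8), $|H|\le\gamma r_*^{-\mu}$ whenever $t\ge S-1$.

It remains to consider the open region $t<S-1$. There every contributing term has $i=j$ and $|\tau-i|<S$. Thus $k=\sum_i\chi(\sigma-i)=1$. By (6.5), $H>0$ and
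$$\gamma(r^{-\mu}+\rho^{-\mu})-H=\gamma\,(r^{-\alpha-1}-\rho^{-\alpha-1})(r^{-\alpha}-\rho^{-\alpha})\ge0,$$
with equality for $r=\rho$. This proves (6.3). □

For a matrix field $p$ with columns $p_1,\dots,p_d$, put $\mathrm{div}\,p=\sum_j\partial_jp_j$. Write $[x]=\max\{1,|x|\}$.

**Proposition 6.1.** *There are a natural number $n$, smooth functions $g:R^d\to R^n$ and $p:R^d\to R^{n\times d}$, and a continuous function $F:R^d\to(0,\infty)$ such that, with $P=(\mathrm{div}\,p,\,p)$,*
$$|Jg(x)|\le C[x]^{-a},\qquad|P(x)|\le C[x]^{-b}, \tag{6.9}$$
$$\langle Jg(x),P(x')\rangle\le F(x)+F(x')\quad\text{for all }x,x'\in R^d, \tag{6.10}$$
$$\int_{R^d}\big(2F-\langle Jg,P\rangle\big)\,dx<\infty,\qquad\int_{R^d}F\,dx=\infty. \tag{6.11}$$

*Proof.* Identify $\mathbb C^N$ with $R^{2N}$, so that the inner product is the real part of the Hermitian product. Choose smooth functions $y,z:R^d\to\mathbb C^N$ which, for $r=|x|\ge1$, are given by
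$$y(x)=r^{-\kappa}e^{\mathrm ir}\Phi(r),\qquad z(x)=\frac{\mathrm i}2\,r^{-\kappa}e^{\mathrm ir}\Psi(r).$$
Let $n=2N(d+1)$, and define
$$g=(y,\partial_1y,\dots,\partial_dy),\qquad p_j=(-\partial_jz,0,\dots,0,z,0,\dots,0),$$
where $z$ occupies the position held by $\partial_jy$ in $g$. The bounds (6.9) follow from (6.2).

We have $\mathrm{div}\,p=(-\Delta z,\partial_1z,\dots,\partial_dz)$. In the product $\langle Jg(x),P(x')\rangle$ the terms $\langle\partial_jy(x),\partial_jz(x')\rangle$ cancel. Adding and subtracting $\langle y(x),z(x')\rangle$, we get
$$\langle Jg(x),P(x')\rangle=\langle(\Delta+1)y(x),z(x')\rangle-\langle y(x),(\Delta+1)z(x')\rangle. \tag{6.12}$$

For any smooth function $A(r)$,
$$(\Delta+1)\big(r^{-\kappa}e^{\mathrm ir}A\big)=r^{-\kappa}e^{\mathrm ir}\big(2\mathrm iA'+A''-\kappa(\kappa-1)r^{-2}A\big).$$
Let $r=|x|\ge1$ and $\rho=|x'|\ge1$. By this identity, (6.2) and (6.12),
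$$\big|\langle Jg(x),P(x')\rangle-\cos(r-\rho)H(r,\rho)\big|\le Cr^{-a}\rho^{-b}(r^{-2}+\rho^{-2})\le C_1\min\{r,\rho\}^{-\mu-1}. \tag{6.13}$$

Enlarge $C_1$ so that $C_1\ge\sup|Jg|\cdot\sup|P|$, and put
$$F(x)=\gamma[x]^{-\mu}+C_1[x]^{-\mu-1}.$$
If both points lie outside $B_1$, then (6.10) follows from (6.3) and (6.13). Otherwise it follows from the choice of $C_1$.

For $x=x'$, relations (6.3) and (6.13) give $2F-\langle Jg,P\rangle=O([x]^{-\mu-1})$. Since $d-1<\mu<d$, both assertions in (6.11) follow. □

## 7. Proof of Theorem 3.2

The hypothesis implies that $d\ge2$. If $q=\infty$, replace it by a finite $q>\max\{2,s\}$ for which $1/s-1/q>1/d$ still holds. We may therefore assume that $q<\infty$.

Let $s'$ be the exponent conjugate to $s$, with $1/s'=0$ if $s=1$. Then
$$\frac dq+\frac d{s'}=d-d\Big(\frac1s-\frac1q\Big)<d-1.$$
Hence there are $a,b$ which satisfy (6.1) and
$$a>d/q,\qquad b>d/s'. \tag{7.1}$$
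Let $n,g,p,P,F$ be given by Proposition 6.1.

In the first step we define the integrand. Put
$$h_0(Z)=\max\Big\{0,\ \sup_{x\in R^d}\big(\langle Z,P(x)\rangle-F(x)\big)\Big\}.$$
This function is convex, nonnegative and Lipschitz, and $h_0(0)=0$. By (6.10), $h_0(Jg(x))\le F(x)$.

If $s=1$, set $h=h_0$ and $G=F$. If $s>1$, set
$$h(Z)=\min_{Y\in E}\big\{h_0(Z-Y)+|Y|^s/s\big\},\qquad G=F+|P|^{s'}/s'. \tag{7.2}$$
In both cases $h$ is convex and
$$0\le h(Z)\le C|Z|^s,\qquad h(Jg(x))\le F(x),\qquad h(Z)\ge\langle Z,P(x)\rangle-G(x). \tag{7.3}$$
For $s>1$, the first two relations follow by taking $Y=Z$ and $Y=0$. The third follows from the definition of $h_0$ and Young's inequality.

Let $M=\sup|Jg|+1$ and $K=\{|Z|\le M-1\}$. Define
$$f(Z)=h(Z)+|Z|^q\ \text{ if }|Z|\le M,\qquad f(Z)=\infty\ \text{ otherwise}.$$
Since $q>s\ge1$, the function $f$ belongs to $\mathcal M(d,n)$ and is of type $(s,q)$, with $\bar u=0$ and $l=0$. It is Lipschitz on its domain. Assertion 1 follows from (6.9).

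In the second step we estimate the solutions. Admissible functions of finite cost on $B_R$ are bounded in $W^{1,\infty}$. By the Arzelà–Ascoli theorem and weak lower semicontinuity of convex integrals, a solution $u_R$ exists. It is unique by strict convexity.

For every Lipschitz function $u$,
$$\langle Ju,P\rangle=\sum_j\partial_j\langle u,p_j\rangle. \tag{7.4}$$
Since $u_R=g$ on $\partial B_R$, the functions $\langle Ju_R,P\rangle$ and $\langle Jg,P\rangle$ have the same integral over $B_R$. The minimality of $u_R$ and (7.3) now give
$$\begin{aligned}
\int_{B_R}\big[f(Ju_R)-\langle Ju_R,P\rangle+G\big]\,dx&\le\int_{B_R}\big[f(Jg)-\langle Jg,P\rangle+G\big]\,dx\\
&\le\int_{R^d}\big[(2F-\langle Jg,P\rangle)+|Jg|^q+(G-F)\big]\,dx=:C_2.
\end{aligned} \tag{7.5}$$
The three terms in the last integrand are nonnegative. They are integrable by (6.11), (6.9) and (7.1). Thus $C_2$ is finite and independent of $R$.

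Since $G\ge F$, by (6.11) there is $R_1$ such that $\int_{B_{R_1}}G\,dx\ge C_2+1$. Let $R>R_1$. By (7.3), the integrand on the left of (7.5) is nonnegative, so its integral over $B_{R_1}$ is also at most $C_2$. Using $f\ge0$ and (7.4), we obtain
$$1\le\int_{B_{R_1}}\langle Ju_R,P\rangle\,dx=\int_{\partial B_{R_1}}\big\langle u_R,\ p(x)x/R_1\big\rangle\,dS\le\max_{|x|=R_1}|u_R|\int_{\partial B_{R_1}}|p|\,dS.$$
This proves assertion 2.

In the last step let $s\le2\le q$. On bounded sets, the excess of $|\cdot|^q$ over its tangent plane lies between positive multiples of $|Z|^q$ and $|Z|^2$, where $Z$ is the increment. The gradient of this function is Lipschitz there, and for $q=2$ the function is strongly convex. It remains to check the smoothness assertions for $h$.

For $s=1$ the function $h$ is Lipschitz, which suffices. Let $1<s\le2$, and let $Y$ attain the minimum defining $h(V)$. The gradient of $|\cdot|^s/s$ is globally $(s-1)$-Hölder. Therefore
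$$h(V+Z)\le h_0(V-Y)+|Y+Z|^s/s\le h(V)+\langle|Y|^{s-2}Y,Z\rangle+C|Z|^s.$$
Since $h$ is convex, it follows that $h$ is differentiable and
$$0\le h(V+Z)-h(V)-\langle\nabla h(V),Z\rangle\le C|Z|^s.$$
Let $|V'-V|=t$. The convex function of $Z$ in this formula lies between $0$ and $C(2t)^s$ for $|Z|\le2t$. Its gradient at $Z=V'-V$ therefore satisfies $t|\nabla h(V')-\nabla h(V)|\le C(2t)^s$. Hence $\nabla h$ is $(s-1)$-Hölder. Theorem 3.2 is proved. □

## 8. Proof of Theorem 3.3

Every $f\in\mathcal M(d,n)$ is of type $(1,\infty)$, and a strongly convex one is of type $(1,2)$. Theorem 3.1 therefore covers $d=1$ in assertion 1 and $d\le2$ in assertion 2. The following two propositions cover all remaining cases.

**Proposition 8.1.** *Every $f\in\mathcal M(d,1)$ has (TP).*

*Proof.* We may assume that $\bar u=0$. Let $\epsilon>0$ be so small that $(\pm\epsilon,0)$ are interior points of $\mathrm{dom}(f)$, and enlarge $K$ to contain them. Choose $(\alpha,\xi)\in\partial f(\epsilon,0)$. Since $f(0,0)<f(\epsilon,0)$, we have $\alpha>0$.

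Let $u$ be a $\delta$-solution, and let $B_{4R}\subset\Omega$ with $R\ge R_0$. Put $\eta=e^{-\lambda|x|}$, where $0<\lambda\le\lambda_0$. Define $w$ and $Z$ by (4.3) with $v=\epsilon$, and set $\phi=-\eta(u-w)_+$.

The function $u+\phi$ is admissible. Moreover, $J\phi=\eta(Z-Ju)$ a.e. on $\{u>w\}$, and $J\phi=0$ a.e. elsewhere. The proof of (4.4) gives
$$\int_{B_{2R}\cap\{u>\epsilon\}}\eta\,[f(Ju)-f(Z)]\,dx\le\delta+C\int_{|x|\ge2R}\eta\,dx. \tag{8.1}$$

Put $y=(u-\epsilon)_+$, and let $C'$ be a Lipschitz constant of $f$ on $K'$. On the domain of integration in (8.1),
$$f(Ju)\ge f(\epsilon,0)+\alpha y+\langle\xi,\nabla y\rangle,\qquad f(Z)\le f(\epsilon,0)+C'\lambda y.$$
Integration by parts gives
$$\int_{B_{2R}}\eta\,\langle\xi,\nabla y\rangle\,dx\ge-\lambda|\xi|\int_{B_{2R}}\eta y\,dx-CR^{d-1}e^{-2\lambda R}.$$
Fix $\lambda$ so that $(C'+|\xi|)\lambda\le\alpha/2$. Then
$$\frac\alpha2\int_{B_{2R}}\eta y\,dx\le\delta+o(1)\quad\text{as }R\to\infty,$$
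uniformly over $K$-problems. Since $y$ is $M$-Lipschitz on $B_1$, we get $u(0)\le2\epsilon$ for large $R$ and small $\delta$. The same argument applied to $-u$ and $f(-\,\cdot)$ gives $u(0)\ge-2\epsilon$. □

**Proposition 8.2.** *Let $n\ge2$. If $d\ge2$, some $f\in\mathcal M(d,n)$ does not have (TP). If $d\ge3$, it can be chosen strongly convex.*

*Proof.* First let $n=2$ and $d=k+1$, where $k\in\{1,2\}$. Write the variables as $(t,x_1,\dots,x_k)$. Put
$$S_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
and consider the Dirac operator
$$\mathcal D=\partial_t+\mathcal H,\qquad\mathcal H=S_0+\sum_{j=1}^kS_j\partial_j.$$
The symbol of $\mathcal H$ is skew-Hermitian. Hence $e^{-t\mathcal H}$ preserves all $L^2$-Sobolev norms, and the formal adjoint of $\mathcal D$ is $-\mathcal D$. The three matrices anticommute, so $\mathcal H^2=\sum_{j=1}^k\partial_j^2-1$.

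Choose $w_0:R^k\to R^2$ with $w_0(0)\ne0$ and with Fourier transform in $C_c^\infty$. Put $w(t,\cdot)=e^{-t\mathcal H}w_0$. Then $\mathcal Dw=0$. Every partial derivative $\partial^\alpha w$ has constant spatial $L^2$ norm, and it solves the Klein–Gordon equation with Cauchy data whose Fourier transforms lie in $C_c^\infty$. For such solutions the stationary phase estimate ([11], Thm. XI.17) gives
$$\|\partial^\alpha w(t,\cdot)\|_{L^\infty}\le C_\alpha(1+|t|)^{-k/2}. \tag{8.2}$$

Let $q=6$ if $k=1$, and $q=2$ if $k=2$. Set
$$\mathcal E=|Jw|^{q-2}w-\mathrm{div}\big(|Jw|^{q-2}Dw\big),$$
where derivatives are taken in all $d$ variables. We claim that the equation $\mathcal Dz=\mathcal E$ has a bounded smooth solution.

If $k=2$, then $\mathcal E=w-\Delta w$ and $\mathcal D\mathcal E=0$. Hence $z=t\mathcal E$ is a solution, and it is bounded by (8.2).

If $k=1$, then $\mathcal E$ is a homogeneous polynomial of degree five in $w$ and its derivatives. Estimating four factors by (8.2) and one in $L^2$, we get $\|\mathcal E(t,\cdot)\|_{H^1}\le C(1+|t|)^{-2}$. The smooth solution
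$$z(t,\cdot)=\int_0^te^{-(t-\tau)\mathcal H}\mathcal E(\tau,\cdot)\,d\tau$$
is therefore bounded in $H^1(R^1)$, and hence in $L^\infty$. This proves the claim.

Since $\mathcal Du$ is a linear function of $Ju$, we can define $f\in\mathcal M(d,2)$ by
$$f(Ju)=|\mathcal Du|+|Ju|^q/q\ \text{ if }|Ju|\le1,\qquad f(Ju)=\infty\ \text{ otherwise}.$$
Here $\bar u=0$, and $f$ is strongly convex if $k=2$. Choose $\epsilon>0$ with $\epsilon\sup|Jw|\le1/2$ and $\epsilon^{q-1}\sup|z|\le1$. For every Lipschitz $\phi$ vanishing on $\partial B_R$, convexity and integration by parts give
$$\begin{aligned}
I^f(B_R,\epsilon w+\phi)-I^f(B_R,\epsilon w)&\ge\int_{B_R}\big(|\mathcal D\phi|+\epsilon^{q-1}\langle\mathcal E,\phi\rangle\big)\,dx\\
&=\int_{B_R}\big(|\mathcal D\phi|-\epsilon^{q-1}\langle z,\mathcal D\phi\rangle\big)\,dx\ge0.
\end{aligned}$$
Thus $\epsilon w$ solves the problem $(B_R,\partial B_R,\epsilon w)$ for every $R$. Since $w(0)\ne0$, (TP) fails.

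For larger $d$ or $n$, let $\mathcal D$ act on the first two components and the first $k+1$ variables. Extend $w$ and $z$ to be independent of the other variables, and add zero components to $w$. The definition of $f$ and the last computation are unchanged. □

This completes the proof of Theorem 3.3.

## 9. An example without boundary data

In the preceding counterexamples the boundary data were chosen to fit the integrand. We conclude by showing that (TP) can fail even when the whole boundary is free.

Let $d=3$ and $u=(y,w)\in R^1\times R^3$. Define
$$f(Ju)=\tfrac12|Ju|^2+10|\nabla y-w|+10|\mathrm{div}\,w+y|-2\,\mathrm{div}\,w$$
for $|Ju|\le5$, and $f=\infty$ otherwise. Then $f\in\mathcal M(3,4)$ is strongly convex and $\bar u=0$.

**Proposition 9.1.** *Let $R$ be a positive integer multiple of $2\pi$. The unique solution of the free problem on $B_R$ is*
$$u_R=\frac{R^2}{R^2-1}\,(j,\nabla j),\qquad j(x)=\frac{\sin|x|}{|x|}.$$
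*In particular, $|u_R(0)|>1$ for all such $R$.*

*Proof.* Write $r=|x|$ and $A=R^2/(R^2-1)\le2$, and put
$$y=Aj,\qquad w=\nabla y,\qquad z=2A\cos r+3y,\qquad Q=2\nabla y-\nabla z.$$
The function $j$ is the average of $e^{\mathrm i\langle\xi,x\rangle}$ over the unit sphere $|\xi|=1$. Hence $\Delta j=-j$ and $|j|,|\nabla j|,|D^2j|\le1$. It follows that $|Ju_R|\le4$ and $|z|,|Q|\le10$. Both nonsmooth terms of $f$ vanish on $u_R$.

By convexity, the change of the cost under a Lipschitz variation $(\phi,\psi)$ is at least
$$\int_{B_R}\Big[(y+z)\phi+\langle\nabla y+Q,\nabla\phi\rangle+\langle w-Q,\psi\rangle+\langle Dw,D\psi\rangle+(z-2)\,\mathrm{div}\,\psi\Big]dx. \tag{9.1}$$
We integrate by parts. Since $(\Delta+1)\cos r=-2j$, the interior coefficients of $\phi$ and $\psi$ are
$$y+z-\mathrm{div}(\nabla y+Q)=4y+(\Delta+1)z=0,\qquad w-Q-\Delta w-\nabla z=0.$$
On $\partial B_R$ the coefficient of $\phi$ is $2A\sin R=0$. The coefficient of $\psi$ is
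$$\big(\partial_r^2y+z-2\big)\frac xR=\big(-2AR^{-2}+2A-2\big)\frac xR=0.$$
Thus (9.1) vanishes and $u_R$ is a solution. Uniqueness follows from strict convexity. □
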